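# Unification modulo a partial theory of exponentiation with the laws of Fermat and Euler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapur, Marshall and Narendran proved that unification modulo their partial theory of exponentiation is undecidable when bases and exponents both form abelian groups. The groups being modelled are finite, so they also satisfy identities $X^m=1$ and $Y^n=1$, which that theory omits. We determine the effect of adding them. The identity for the exponents makes unification decidable, even with free function symbols. The identity for the bases alone does not. With both identities, for fixed $m,n\ge2$, unification is PSPACE-complete. We also consider sorted problems, which keep bases and exponents apart and have no free symbols except constants. For fixed $m,n\geq 2$, their unifiability is $\Sigma_2^p$-complete if $m$ and $n$ are coprime, and PSPACE-complete otherwise.

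## 1 Introduction

Tools for the symbolic analysis of cryptographic protocols search for attacks by solving equations between messages. For protocols of Diffie–Hellman type, these equations must be solved modulo laws of exponentiation. Kapur, Marshall and Narendran [11] study a theory with an exponentiation operator $exp$, an operator $g$ for powers of a fixed base, a product $*$ of bases and a product $\circledast$ of exponents. Their theory $\mathcal E_1$ says that $\langle *,{}^{-1},1\rangle$ and $\langle\circledast,i,1\rangle$ are abelian groups and that

$$
\begin{aligned}
exp(X,1)&=X,\\
exp(g(X),Y)&=g(X\circledast Y),\\
exp(X*Y,Z)&=exp(X,Z)*exp(Y,Z).
\end{aligned}
$$

They prove that $\mathcal E_1$-unification is undecidable.

The two products are meant to be multiplication modulo a prime $p$ and modulo $p-1$. Yet no axiom records that the groups are finite. In the intended groups, the theorems of Fermat and Euler give two more identities:

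$$
\underbrace{X*\cdots*X}_{m}=1,\qquad\qquad \underbrace{Y\circledast\cdots\circledast Y}_{n}=1 .
$$

Does undecidability survive these identities, and do the values of $m$ and $n$ matter? To our knowledge this has not been asked before.

Let $\mathcal E_{m,n}$ be $\mathcal E_1$ with both identities. We call $m$ and $n$ the *periods*. Throughout, $m,n\in\{0,2,3,\dots\}$. Period $0$ means that the identity is absent, so $\mathcal E_{0,0}=\mathcal E_1$. The term algebra stays infinite for all periods, because bases can be used as exponents and iterated powers of a free constant do not collapse.

Our first result is that $\mathcal E_{m,n}$-unification is decidable exactly when $n\neq0$, and PSPACE-complete when $m,n\ge2$. The upper bounds allow free function symbols, and the lower bounds need no free symbols at all.

Our second result concerns *sorted* problems, in which bases and exponents are kept apart and all free symbols are constants. For fixed $m,n\ge2$, their unifiability is $\Sigma_2^p$-complete if $\gcd(m,n)=1$ and PSPACE-complete otherwise. Both cases arise in cryptography. For the full multiplicative group modulo a prime $p\ge5$, both periods are even. For a subgroup of odd prime order $q$, the periods are $q$ and $q-1$, which are coprime.

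Section 2 builds a model of the theory. Section 3 uses it to reduce unification to linear algebra, and Section 4 gives the algorithm. Section 5 treats sorted problems. Section 6 completes the proof of PSPACE-hardness, and Section 7 proves undecidability for $n=0$. The last section gives an extension and a comparison with earlier work.

## 2 A Ranked Model

A *unification problem* is a finite set of equations between terms. The terms may contain symbols from a countable set of free constants and function symbols. Let $F$ be the algebra of ground terms modulo $\mathcal E_{m,n}$. A problem is unifiable if and only if it has a solution in $F$. It then has a solution in every model that interprets the free symbols.

Put $R=\mathbb Z_m$, where $\mathbb Z_0=\mathbb Z$. We write $R$-modules of bases additively and $\mathbb Z_n$-modules of exponents multiplicatively.

**Definition 2.1.** For an abelian group $G$ and a set $B$, let $M(G,B)$ be the free $R$-module whose basis consists of

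- the symbols $[y]$ with $y\in G$, and
- the *words* $b\,y_1\cdots y_r$ with $b\in B$, $r\ge0$ and *letters* $y_j\in G\setminus\{1\}$.

For $z\in G$, define a linear map $\mu\mapsto\mu\cdot z$ as follows. Put $[y]\cdot z=[yz]$. For a word $w$, put $w\cdot1=w$, and for $z\ne1$ let $w\cdot z$ be $w$ with the letter $z$ appended.

Thus $M(G,B)$ is the direct sum of the group ring $R[G]$ and the span of the words. Every map $\mu\mapsto\mu\cdot z$ preserves both summands.

**Lemma 2.2.**

*(a) Given a homomorphism $\pi:G\to H$, every map $B\to M(H,D)$ extends uniquely to a linear map $\rho:M(G,B)\to M(H,D)$ such that $\rho[y]=[\pi y]$ and $\rho(\mu\cdot z)=\rho(\mu)\cdot\pi z$.*

*(b) Given a homomorphism $\varphi:G\to(F,\circledast)$, every map $B\to F$ extends uniquely to a homomorphism $\psi:M(G,B)\to(F,*)$ such that $\psi[y]=g(\varphi y)$ and $\psi(\mu\cdot z)=exp(\psi\mu,\varphi z)$.*

*Proof.* In (b), the formulas define $\psi$ on the basis, by induction on the length of words. It extends linearly because $(F,*)$ is an $R$-module. The last formula holds for $\mu=[y]$ by the axiom for $g$. It holds for a word by definition if $z\neq1$, and by $exp(X,1)=X$ if $z=1$. Distributivity extends it to all $\mu$. Part (a) is proved in the same way, using Definition 2.1 in place of the axioms. ∎

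We need a model that is at once a free module of exponents and a module $M(G,B)$ of bases. The construction adapts the amalgamated products of Baader and Schulz [5].

**Lemma 2.3.** *There are a model $N$ of $\mathcal E_{m,n}$ that interprets the free symbols, sets $A,B$ with $A\cup B=N\setminus\{1\}$, and a rank function $\mathrm{rk}:N\to\mathbb N$ that vanishes exactly at $1$, such that:*

1. *$G=(N,\circledast)$ is the free $\mathbb Z_n$-module with basis $A$.*
2. *$(N,*)=M(G,B)$. Here $1$ is the zero vector, each $b\in B$ is the word $b$, $g(y)=[y]$, and $exp(x,z)=x\cdot z$.*
3. *$A\cap B$ consists of the values $f(y_1,\dots,y_r)$ of the free symbols. Such a value determines $f$ and the $y_j$, and has greater rank than every $y_j$.*
4. *Each $x\in B\setminus A$ is a product of powers of elements of $A$ of smaller rank. Each $x\in A\setminus B$ is a linear combination of basis elements $[y]$ and $b\,y_1\cdots y_r$ in which $y$, $b$ and all $y_j$ have smaller rank than $x$.*

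*Proof.* We construct increasing sets $N_k$, $A_k$, $B_k$ with $A_k\cup B_k=N_k\setminus\{1\}$, starting from $N_0=\{1\}$. Let $G_k$ be the free $\mathbb Z_n$-module on $A_k$. Let $M_k$ be the free $R$-module on the symbols $[y]$ with $y\in N_k$ and the words $b\,y_1\cdots y_r$ with $b\in B_k$ and $y_j\in N_k\setminus\{1\}$.

We maintain two identifications. First, $N_k$ is a subset of $G_k$, with $A_k$ as the basis and $1$ as the unit. Second, $N_k$ is a subset of $M_k$, with $b\in B_k$ as the word $b$ and $1$ as zero.

Put $P=G_k\setminus N_k$ and $Q=M_k\setminus N_k$. Let $T$ be the set of expressions $f(y_1,\dots,y_r)$, with $f$ free and $y_j\in N_k$, that were not introduced earlier. Define

$$
N_{k+1}=N_k\uplus P\uplus Q\uplus T,\qquad A_{k+1}=A_k\cup Q\cup T,\qquad B_{k+1}=B_k\cup P\cup T.
$$

The set $N_{k+1}$ consists of the subgroup $G_k$ of $G_{k+1}$ and the new basis elements $Q\cup T$. It also consists of the submodule $M_k$ of $M_{k+1}$ and the new words $b\in P\cup T$. So both identifications extend.

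Let $N,A,B$ be the unions, and let $\mathrm{rk}\,x$ be the least $k$ with $x\in N_k$. Both $G_k$ and $M_k$ lie between $N_k$ and $N_{k+1}$. Hence $N=\bigcup G_k=\bigcup M_k$, and we can define the operations by (1)–(3). The axioms hold by Definition 2.1. An element of rank $k+1$ lies in $P\subseteq G_k$, in $Q\subseteq M_k$ or in $T$, which gives the claims about rank. ∎

In particular, every $y\in N$ is a product of powers of elements of $A$ of rank at most $\mathrm{rk}\,y$.

## 3 Reduction to Linear Systems

We first put a problem into *standard form*. Name all subterms by variables, and remove equations between variables by identifying them. A distinguished variable $X_0$ names the constant $1$ and must take that value. Replace $X=^?Y^{-1}$ by $X_0=^?X*Y$, and $X=^?i(Y)$ by $X_0=^?X\circledast Y$. This takes polynomial time and leaves equations of the forms

$$
X=^?Y\circledast Z,\quad X=^?Y*Z,\quad X=^?g(Y),\quad X=^?exp(Y,Z),\quad X=^?f(Y_1,\dots,Y_r),
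$$

where $f$ is free and $r\ge0$. We call the last kind *free equations*.

**Definition 3.1.** Let $H_0\subseteq\dots\subseteq H_k$ be free $\mathbb Z_n$-modules on increasing finite bases, and let $D_0\subseteq\dots\subseteq D_k$ be finite sets. A *linear system* has finitely many unknowns $\mu_j$, each with a *restriction* $\mu_j\in M(H_{\ell_j},D_{\ell_j})$. It has finitely many equations of the forms

$$
\mu_j=\mu_s+\mu_t,\qquad \mu_j=\mu_s\cdot h,\qquad \mu_j=[h],\qquad \mu_j=b,\qquad \mu_j=0,
$$

with given $h\in H_k$ and $b\in D_k$. If no restriction is stated, then $\ell_j=k$.

As in the combination method of [4], we guess an identification of variables, their types and an order. That method does not apply directly, since the axiom for $g$ links the two groups. We also guess the value of each variable as an exponent.

**Definition 3.2.** A *frame* for a problem in standard form is obtained by the following choices.

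Identify some variables, and number the remaining ones $X_0,X_1,\dots,X_k$. Give each $X_j$ with $j\geq1$ one of the types *free*, $*$ and $\circledast$. Let $H_j$ be the free $\mathbb Z_n$-module on the symbols $a_l$ such that $1\le l\le j$ and $X_l$ does not have type $\circledast$. Let $D_j$ be the set of symbols $b_l$ such that $1\le l\le j$ and $X_l$ does not have type $*$.

If $X_j$ has type $\circledast$, choose $h_j\in H_{j-1}$. For the other two types put $h_j=a_j$, and put $h_0=1$. We require:

- **(C1)** No variable is the left side of two distinct free equations. The left side of a free equation has type free, and its arguments have smaller indices.
- **(C2)** $h_j=h_sh_t$ for each equation $X_j=^?X_s\circledast X_t$.

The *linear system of the frame* has unknowns $\mu_0,\dots,\mu_k$ and the equation $\mu_0=0$. If $X_j$ has type $*$, then $\mu_j$ is restricted to $M(H_{j-1},D_{j-1})$. For the other two types the system contains $\mu_j=b_j$. The remaining equations are translated as follows:

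$$
\begin{aligned}
X_j&=^?X_s*X_t &&\text{becomes}& \mu_j&=\mu_s+\mu_t,\\
X_j&=^?g(X_s) &&\text{becomes}& \mu_j&=[h_s],\\
X_j&=^?exp(X_s,X_t) &&\text{becomes}& \mu_j&=\mu_s\cdot h_t.
\end{aligned}
$$

**Lemma 3.3.** *A problem in standard form is unifiable if and only if the linear system of some frame is solvable.*

*Proof.* Suppose that the system of a frame has a solution. We define $\sigma X_j\in F$ by induction on $j$, starting with $\sigma X_0=1$. Once $\sigma X_0,\dots,\sigma X_j$ are known, let $\varphi_j:H_j\to(F,\circledast)$ send $a_l$ to $\sigma X_l$. Let $\psi_j:M(H_j,D_j)\to(F,*)$ be the map of Lemma 2.2(b) that sends $b_l$ to $\sigma X_l$. The next value is defined by its type:

- For type $\circledast$, put $\sigma X_j=\varphi_{j-1}(h_j)$.
- For type $*$, put $\sigma X_j=\psi_{j-1}(\mu_j)$.
- For type free, define $\sigma X_j$ by its free equation, as (C1) permits. If there is none, put $\sigma X_j=1$.

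By uniqueness, $\varphi_j$ and $\psi_j$ extend their predecessors. Hence $\varphi_k(h_j)=\sigma X_j=\psi_k(\mu_j)$ for all $j$. Applying $\varphi_k$ to (C2) and $\psi_k$ to the linear system shows that $\sigma$ is a unifier.

Conversely, a unifiable problem has a solution in $N$. Identify the variables that have equal values. Number the rest so that their values $x_0=1,x_1,\dots,x_k$ have nondecreasing rank. Give $X_j$ the type free, $*$ or $\circledast$ according as $x_j$ lies in $A\cap B$, $A\setminus B$ or $B\setminus A$. Then (C1) follows from Lemma 2.3(3).

Let $\pi:G\to H_k$ send each $x_j\in A$ to $a_j$ and the rest of $A$ to $1$. Let $\rho:M(G,B)\to M(H_k,D_k)$ be the map of Lemma 2.2(a) that sends each $x_j\in B$ to $b_j$ and the rest of $B$ to $0$. Put $h_j=\pi x_j$ and $\mu_j=\rho x_j$. Applying $\pi$ and $\rho$ to the equations gives (C2) and the equations of the linear system.

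It remains to check the restrictions. If $\mathrm{rk}\,y<\mathrm{rk}\,x_j$, then $y$ is a product of powers of elements of $A$ of rank below $\mathrm{rk}\,x_j$. Any $x_l$ among them has $l<j$, so $\pi y\in H_{j-1}$. Likewise $\rho b\in D_{j-1}\cup\{0\}$ for every $b\in B$ of rank below $\mathrm{rk}\,x_j$. Lemma 2.3(4) now gives $h_j\in H_{j-1}$ for type $\circledast$, and $\mu_j\in M(H_{j-1},D_{j-1})$ for type $*$. ∎

## 4 Unification Algorithm

A linear system splits along the two summands of $M(H_k,D_k)$ into a *group part* and a *word part*. It is solvable if and only if both parts are.

The word part has infinitely many unknown coefficients. We treat it as an emptiness test for a tree automaton, following the approach of Baader and Narendran to language equations [2]. Here the relevant sets of states are submodules. Related systems over $\mathbb Z$ are solved by Gröbner bases in [12].

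**Lemma 4.1.** *Solvability of the word part is decidable. For $m,n\ge2$ it is decidable in polynomial time, even if $m$ and $n$ are given in binary.*

*Proof.* Let $\Lambda$ be the set of those $h\neq1$ that occur in equations $\mu_j=\mu_s\cdot h$. Deleting from a solution all words with a letter outside $\Lambda$ gives another solution. So we use only letters from $\Lambda$. Words with different initial symbols do not interact, so fix $b\in D_k$.

Let $d$ be the number of unknowns. For $w\in\Lambda^*$, let $u(w)\in R^d$ list the coefficients of the word $bw$ in the unknowns. Comparing coefficients turns the equations into

$$
L\,u(\epsilon)=v_b,\qquad\qquad L\,u(wh)=L_h\,u(w)\quad(w\in\Lambda^*,\ h\in\Lambda). \tag{1}
$$

Here $\epsilon$ is the empty word, and the matrices $L,L_h$ and the vector $v_b$ are read off the system. The function $u$ must have finite support.

Let $\mathrm{lev}(h)$ be the least $\ell$ with $h\in H_\ell$, and let $\mathrm{lev}(b)$ be the least $\ell$ with $b\in D_\ell$. Let $\mathrm{lev}(w)$ be the greatest level of a letter of $w$, with $\mathrm{lev}(\epsilon)=0$. Put

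$$U_\ell=\{u\in R^d: u_j=0\text{ whenever }\ell_j<\ell\}.$$

The restrictions say that, for $\ell=\mathrm{lev}(b)$,

$$
u(w)\in U_{\max(\ell,\,\mathrm{lev}(w))}\quad\text{for all } w. \tag{2}
$$

For $0\le\ell\le k$, define submodules of $R^d$ by

$$
V_\ell^0=0,\qquad V_\ell^{t+1}=\{u\in U_\ell:\ L_hu\in L\,V^t_{\max(\ell,\,\mathrm{lev}(h))}\ \text{ for all }h\in\Lambda\}.
$$

Then $V_\ell^t$ is the set of values $u(\epsilon)$ of those functions $u$ that satisfy (2) and the second family of equations in (1), and vanish on all words of length at least $t$. This follows by induction on $t$, since the functions $w\mapsto u(hw)$ can be chosen independently for different $h$.

Hence $V^t_\ell$ increases with $t$. As $R$ is Noetherian, the tuple $(V_0^t,\dots,V_k^t)$ eventually equals its successor, and from then on it is constant. For such a $t$, the word part is solvable if and only if $v_b\in L\,V^t_{\mathrm{lev}(b)}$ for all $b\in D_k$. Each round is effective linear algebra over $R$.

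Now let $m\ge2$. A strict increase at least doubles the size of some $V_\ell^t$, so there are at most $(k+1)d\log_2m$ strict increases. Hermite normal forms [10] carry out each round in polynomial time, and leave at most $d$ generators, reduced modulo $m$, for each submodule. ∎

For the group part we use a theorem of McKenzie and Cook [17]: *solvability of a system of linear congruences, with the modulus given in unary, is in* NC. In particular it can be decided in polylogarithmic space.

**Lemma 4.2.** *For $n\ge2$, solvability of the group part is decidable. If also $m\ge2$, it is in* PSPACE, *even if $m$ and $n$ are given in binary.*

*Proof.* The group $H_k$ is finite, of at most exponential order. Introduce a scalar unknown for the coefficient of each $[y]$ in each $\mu_j$. The equations and restrictions become a finite system of linear equations over $R$, whose solvability is decidable.

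For $m\ge2$, this system has exponential size even with $m$ written in unary, and each of its bits can be computed in polynomial space. Run the polylogarithmic-space algorithm on it, recomputing each input bit when it is needed. ∎

**Algorithm 1** (unifiability modulo $\mathcal E_{m,n}$, for $n\geq 2$).

1. Put the problem into standard form.
2. For each frame, test the word part of its linear system by Lemma 4.1 and the group part by Lemma 4.2.
3. Accept if some frame passes both tests. Otherwise reject.

**Theorem 4.3.** *For $n\ge2$, $\mathcal E_{m,n}$-unification with free function symbols is decidable. For $m,n\ge2$ it is in* PSPACE, *even if $m$ and $n$ are part of the input and written in binary.*

*Proof.* Algorithm 1 is correct by Lemma 3.3. Each $h_j$ is a list of at most $k$ residues modulo $n$. So frames have polynomial size and can be enumerated in polynomial space. Lemmas 4.1 and 4.2 give the bounds for the two tests. ∎

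## 5 Sorted Problems

**Definition 5.1.** A problem is *sorted* if its free symbols are constants, and its variables and constants are divided into *exponent* and *base* symbols so that each equation relates two exponent terms or two base terms. Exponent terms are built from exponent symbols and $1$ by $\circledast$ and $i$. Base terms are built from base symbols, $1$ and terms $g(e)$ by $*$, ${}^{-1}$ and $exp(\cdot,e)$, where $e$ ranges over exponent terms.

Unifiers are not required to respect the sorts, but the next lemma shows that they can be taken to do so. Let $C$ and $D$ be the sets of exponent and base constants of the problem. Let $K$ be the free $\mathbb Z_n$-module on $C$.

**Lemma 5.2.** *A sorted problem is unifiable if and only if it has a solution with exponent variables in $K$ and base variables in $M(K,D)$. If $D=\emptyset$, its unifiability is unchanged when the constants in $C$ are replaced by the distinct terms $g(1),g(g(1)),\dots$*

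*Proof.* Lemma 2.2(b) maps such a solution to a solution in $F$. Conversely, take a solution in $N$. Let $\pi:G\to K$ fix $C$ and send the rest of $A$ to $1$. Let $\rho$ be the map of Lemma 2.2(a) that fixes $D$ and sends the rest of $B$ to $0$. Apply $\pi$ to exponent terms and $\rho$ to base terms.

The only property of $C$ used here is that its members denote distinct elements of $A$. The terms $g(1),g(g(1)),\dots$ have this property too: they denote elements of $A\setminus B$, and their ranks strictly increase by Lemma 2.3(4). ∎

We now use ring notation for terms. We write $x+y$ for $x*y$, $-x$ for $x^{-1}$, $0$ for the unit of $*$, $[z]$ for $g(z)$, and $xz$ for $exp(x,z)$. If $f=\sum r_lz_l$ is an integer combination of exponents, then $xf$ means $\sum r_l(xz_l)$, and $f$ alone means $[1]f$. A product $xf_1\cdots f_t$ is written with one auxiliary variable per factor, so that its size stays polynomial. When $D=\emptyset$ we have $M(K,D)=R[K]$, and these are the usual ring operations.

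For coprime periods, the group ring can be diagonalized by a discrete Fourier transform.

**Lemma 5.3.** *For fixed coprime $m,n\ge2$, unifiability of sorted problems is in $\Sigma_2^p$.*

*Proof.* Guess values in $K$ for the exponent variables, and check the exponent equations. After naming subterms, the base equations form a linear system with $k=0$, $H_0=K$ and $D_0=D$. Its word part is decided in polynomial time by Lemma 4.1. Its group part is a matrix equation $P\gamma=v$ of polynomial size over $R[K]$.

Let $S=R[\zeta]/(\Phi_n(\zeta))$, where $\Phi_n$ is the $n$th cyclotomic polynomial. This ring is a free $R$-module with a basis containing $1$. Taking the coefficient of $1$ is an $R[K]$-linear retraction $S[K]\to R[K]$. Hence $P\gamma=v$ is solvable over $R[K]$ if and only if it is solvable over $S[K]$.

For $\alpha\in\mathbb Z_n^C$, let $\chi_\alpha:S[K]\to S$ be the $S$-algebra homomorphism with $\chi_\alpha(c)=\zeta^{\alpha(c)}$. In $S$, the integer $n$ is a unit, and $\sum_{j<n}\zeta^{jr}=0$ whenever $n\nmid r$. So the coefficient of $y\in K$ in any $\xi\in S[K]$ is

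$$|K|^{-1}\sum_\alpha\chi_\alpha(y^{-1})\chi_\alpha(\xi).$$

The ring homomorphism $(\chi_\alpha)_\alpha:S[K]\to S^{|K|}$ is therefore injective, and it is bijective by counting.

Thus $P\gamma=v$ is solvable if and only if, for every $\alpha$, the system $\chi_\alpha(P)x=\chi_\alpha(v)$ is solvable over the fixed finite ring $S$. Each of these tests takes polynomial time. ∎

The same bound holds when $(m,n)=(q,q-1)$ for an odd prime $q$ given in binary. In that case we use $\mathbb Z_q$ in place of $S$. The $\chi_\alpha$ become the evaluations of the constants at nonzero residues, which are computed by repeated squaring.

For coprime $m,n\ge2$, fix an integer $n'$ with $nn'\equiv1\pmod m$. For an exponent $z$, put

$$
e^1(z)=n'(1+z+\dots+z^{n-1}),\qquad e^0(z)=1-e^1(z).
$$

**Lemma 5.4.** *Let $m,n\ge2$ be coprime, let $H$ be a free $\mathbb Z_n$-module, and let $z\in H$.*

*(a) $e^0(z)$ and $e^1(z)$ are orthogonal idempotents of $R[H]$ with sum $1$, and $e^0(1)=0$.*

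*(b) If $z$ is a basis element and $\gamma\in R[H]$ is nonzero and involves only other basis elements, then $\gamma e^0(z)\neq0$ and $\gamma e^1(z)\neq0$.*

*Proof.* Part (a) follows from $z\,e^1(z)=e^1(z)$. In (b), the coefficients of $z$ in the two products are $-n'\gamma$ and $n'\gamma$. ∎

**Lemma 5.5.** *For fixed coprime $m,n\ge2$, unifiability of sorted problems is $\Sigma_2^p$-hard.*

*Proof.* Consider a formula $\exists y_1\dots y_r\,\forall u_1\dots u_s\ \Theta$ with $\Theta$ in disjunctive normal form. Take $C=\{d,c_1,\dots,c_s\}$ and $D=\emptyset$. For each $y_j$, take exponent variables $Y_j,Y_j'$ and the equation

$$[Y_j]+[Y'_j]=[1]+[d].$$

It holds exactly when $\{Y_j,Y_j'\}=\{1,d\}$. We read $y_j$ as true when $Y_j=d$.

Represent the literals $y_j$, $\neg y_j$, $u_j$, $\neg u_j$ by $e^0(Y_j)$, $e^0(Y'_j)$, $e^1(c_j)$, $e^0(c_j)$, respectively. For each disjunct $\theta$, let $f_\theta$ be the product representing its literals. Put $\delta=e^0(d)$ and add the equation

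$$
\sum_\theta X_\theta f_\theta=\delta. \tag{3}
$$

Fix truth values for the $y_j$. An existential literal is then represented by $\delta$ if it is true, and by $0$ if it is false. For $\alpha\in\{0,1\}^s$, put $e_\alpha=\prod_je^{\alpha_j}(c_j)$. By Lemma 5.4, the elements $\delta e_\alpha$ are nonzero orthogonal idempotents with sum $\delta$. Moreover, $\delta e_\alpha f_\theta$ equals $\delta e_\alpha$ if $\theta$ is true under $\alpha$, and $0$ otherwise.

If some $\alpha$ falsifies every disjunct, then multiplying (3) by $\delta e_\alpha$ gives $0=\delta e_\alpha$, which is impossible. Otherwise, let $X_\theta$ be the sum of the $\delta e_\alpha$ for which $\theta$ is the first disjunct true under $\alpha$. This solves (3). By Lemma 5.2, the problem is unifiable if and only if the formula is true. ∎

If the periods have a common prime factor, the group ring has a quotient with many nilpotent elements. There we can use the familiar simulation of machines by binomial ideals; compare Mayr's PSPACE-hardness result for homogeneous ideals [16].

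**Lemma 5.6.** *Let $n\ge2$, and suppose that a prime $p$ divides both $m$ and $n$. The case $m=0$ is allowed. Then unifiability of sorted problems with $D=\emptyset$ is* PSPACE-*hard.*

*Proof.* Write $t_c=c-1$ for $c\in C$. Since $(1+t_c)^n\equiv1$ modulo $p$ and $t_c^2$, we have

$$
\Gamma:=R[K]/(p,\ t_c^2:c\in C)\ \cong\ \mathbb Z_p[t_c:c\in C]/(t_c^2:c\in C).
$$

The squarefree monomials form a basis of $\Gamma$. An element $f_0$ lies in the ideal $(f_1,\dots,f_r)$ of $\Gamma$ if and only if the sorted equation

$$
f_0=\sum_{l}X_lf_l+pX+\sum_cX'_c\,(c-1)^2
$$

is solvable in $R[K]$. By Lemma 5.2, it suffices to show that this membership problem is PSPACE-hard for monomials and binomials in the $t_c$.

Fix a deterministic linear bounded automaton with a PSPACE-complete language. We may assume that it moves its head at every step and has no move from an accepting state. A configuration is a string $s_1\dots s_\ell$ in which exactly one symbol, the *head symbol*, also records the state. The moves are rules $ss'\to rr'$ on adjacent symbols, with exactly one head symbol on each side.

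For an input occupying $\ell$ cells, take an indeterminate $t_{j,s}$ for each position $j$ and symbol $s$. Represent a configuration by $\prod_jt_{j,s_j}$. Let $I\subseteq\Gamma$ be generated by

- $t_{j,s}t_{j+1,s'}-t_{j,r}t_{j+1,r'}$ for all rules $ss'\to rr'$ and all $j<\ell$, and
- $t_{j,s}$ for all $j$ and all accepting head symbols $s$.

If the input is accepted, then the initial configuration is congruent modulo $I$ to an accepting one, so it lies in $I$.

For the converse, define a linear map $\lambda:\Gamma\to\mathbb Z_p$. It takes the value $1$ on configurations that do not lead to acceptance, and $0$ on all other squarefree monomials. It vanishes on the multiples of generators of the second kind.

Now multiply a generator of the first kind by a monomial $\nu$. Either of the two resulting terms is a configuration exactly when $\nu$ has one indeterminate for each position other than $j$ and $j+1$, none for these two positions, and no head symbol. So either neither term is a configuration, or they are a configuration and its successor. By determinism, $\lambda$ takes the same value on both. Hence $\lambda(I)=0$, and the initial configuration of a rejected input is not in $I$. ∎

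**Theorem 5.7.** *Fix $m,n\ge2$. Unifiability of sorted problems modulo $\mathcal E_{m,n}$ is $\Sigma_2^p$-complete if $\gcd(m,n)=1$, and* PSPACE-*complete otherwise.*

*Proof.* The coprime case is Lemmas 5.3 and 5.5. The other case is Theorem 4.3 and Lemma 5.6. ∎

## 6 PSPACE-Hardness for Coprime Periods

The advantage of coprime periods is lost once bases may be used as exponents. If an exponent $Z$ is built from a base $Y$, the occur check prevents $Y$ from depending on $Z$. This lets us order quantifiers, much as free function symbols do in Boolean unification [1].

**Lemma 6.1.** *For fixed coprime $m,n\ge2$, $\mathcal E_{m,n}$-unification without free symbols is* PSPACE-*hard.*

*Proof.* Consider a quantified Boolean formula $Q_1u_1\dots Q_su_s\ \Theta$ with $\Theta$ in conjunctive normal form. Let $a$ be the term $g(1)\circledast g(g(1))$. Its value in $N$ is a product of two distinct elements of $A$, so it lies in $B$.

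Take the equations $Z_0=1$ and $X_0=g(1)$, where $X_0$ is now an ordinary variable. For $1\le j\le s$, add

$$
Z_j=g(Z_{j-1})*exp(a,Y_j), \tag{4}
$$

$$
X_j=\begin{cases}X_{j-1}&\text{if }Q_j=\forall,\\ Y_j\,e^1(Z_j)+(X_{j-1}-Y_j)\,e^0(Z_j)&\text{if }Q_j=\exists.\end{cases} \tag{5}
$$

For each clause $\theta$, add

$$
X_sf_\theta=0, \tag{6}
$$

where the product $f_\theta$ has a factor $e^0(Z_j)$ for each literal $u_j$ of $\theta$, and a factor $e^1(Z_j)$ for each literal $\neg u_j$.

*Suppose that the formula is true.* Fix a winning strategy for the existential player, and let $H$ be the free $\mathbb Z_n$-module on symbols $z_1,\dots,z_s$. For $\alpha\in\{0,1\}^j$, put $e_\alpha=\prod_{l\le j}e^{\alpha_l}(z_l)$. Let $x_j$ be the sum of the $e_\alpha$ over all plays $\alpha$ of length $j$ that follow the strategy. If $Q_j=\exists$, let $y_j$ be the sum over those plays of length $j-1$ that follow the strategy and are answered by $1$. If $Q_j=\forall$, put $y_j=0$.

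These values satisfy (5) in $R[H]$. They satisfy (6) because $e_\alpha f_\theta=0$ whenever $\alpha$ satisfies $\theta$.

The element $y_j$ involves only $z_1,\dots,z_{j-1}$. So we can define $\varphi:H\to(F,\circledast)$, together with the map $\psi$ of Lemma 2.2(b), by the recursion

$$\varphi z_j=g(\varphi z_{j-1})*exp(a,\psi y_j),\qquad z_0=1.$$

Then $Z_j\mapsto\varphi z_j$, $X_j\mapsto\psi x_j$, $Y_j\mapsto\psi y_j$ is a unifier.

*Suppose that the formula is false,* and that the equations have a solution $x_j,y_j,z_j$ in $N$. By (4), $z_j=[z_{j-1}]+a\cdot y_j$ is a sum of two distinct basis elements of $M(G,B)$. Hence $z_j\in A\setminus B$. By Lemma 2.3(4), its rank exceeds the ranks of $z_{j-1}$ and $y_j$. This includes the case $y_j=1$, which has rank $0$.

Let $G^{(j)}$ be the subgroup generated by the elements of $A$ of rank below $\mathrm{rk}\,z_j$. These generators include $z_1,\dots,z_{j-1}$ but not $z_j$. Write $\bar x$ for the component in $R[G]$ of an element $x\in N$. If $y_j\in A\setminus B$, then $\bar y_j\in R[G^{(j)}]$ by Lemma 2.3(4). Otherwise $\bar y_j=0$. The components $\bar x_j,\bar y_j$ satisfy (5) and (6) in the ring $R[G]$. By induction, $\bar x_{j-1}\in R[G^{(j)}]$.

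We now choose bits $\alpha_1,\dots,\alpha_s$. Writing $\eta_j=\prod_{l\le j}e^{\alpha_l}(z_l)$, we maintain two properties: $\bar x_j\eta_j\neq0$, and the formula remains false after the first $j$ choices. Both hold for $j=0$.

If $Q_j=\forall$, choose $\alpha_j$ so that the formula stays false. Then $\bar x_j\eta_j=\bar x_{j-1}\eta_{j-1}e^{\alpha_j}(z_j)$, which is nonzero by Lemma 5.4(b).

If $Q_j=\exists$, the formula stays false for either choice. The elements

$$\gamma_1=\bar y_j\eta_{j-1},\qquad\gamma_0=(\bar x_{j-1}-\bar y_j)\eta_{j-1}$$

lie in $R[G^{(j)}]$ and have nonzero sum. Choose $\alpha_j$ with $\gamma_{\alpha_j}\ne0$. Then $\bar x_j\eta_j=\gamma_{\alpha_j}e^{\alpha_j}(z_j)$, which is again nonzero by Lemma 5.4(b).

At the end, some clause $\theta$ is false under $\alpha$, so $f_\theta\eta_s=\eta_s$. Equation (6) now gives $\bar x_s\eta_s=0$, a contradiction. ∎

**Theorem 6.2.** *For all fixed $m,n\ge2$, $\mathcal E_{m,n}$-unification is* PSPACE-*complete. This holds without free symbols, with free constants, and with free function symbols.*

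*Proof.* The upper bound is Theorem 4.3. For coprime periods, the lower bound is Lemma 6.1. Otherwise use Lemma 5.6, and remove the constants by Lemma 5.2. ∎

## 7 Undecidability of Unification When the Exponents Have No Period

It remains to show that a period for the bases alone does not help. For $m=0$, undecidability with free constants is the theorem of [11]. We use the key equation of that proof, with a variable as the exponent, and check that it works over every $\mathbb Z_m$.

**Lemma 7.1.** *Let $y,z\in K$. The equation $W*g(z)=exp(W,y)*g(1)$ has a solution $W\in R[K]$ if and only if $z$ lies in the cyclic group $\langle y\rangle$.*

*Proof.* In ring notation the equation is $z-1=W(y-1)$. For every integer $j$, the element $y^j-1$ is a multiple of $y-1$. Conversely, a solution forces $z$ and $1$ to have the same image in $R[K/\langle y\rangle]$. As $R\ne0$, this gives $z\in\langle y\rangle$. ∎

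**Theorem 7.2.** *For every $m\in\{0,2,3,\dots\}$, $\mathcal E_{m,0}$-unification is undecidable. This holds for sorted problems with two constants, and for problems without free symbols.*

*Proof.* Take $C=\{b,c\}$ and $D=\emptyset$. By Lemma 7.1, sorted equations can express any condition $z\in\langle y\rangle$ on exponent terms. Represent the integer $j$ by $b^j\in K$. The condition $X\in\langle b\rangle$ says that $X$ represents an integer, and $\circledast$ represents addition.

Let $X=b^j$, $Y=b^l$ and $Z=b^s$. With a new exponent variable $X'$, impose

$$
X'\in\langle c\rangle,\qquad X\circledast X'\in\langle b\circledast c\rangle,\qquad Z\circledast X'\in\langle Y\circledast c\rangle .
$$

The first two conditions say that $X'=c^j$. The third then says that $b^sc^j=(b^lc)^t$ for some $t$, which is equivalent to $s=jl$.

By Lemma 5.2, solvability of polynomial equations over $\mathbb Z$ therefore reduces to unifiability, and the constants can be removed. The former problem is undecidable [15]. ∎

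For $n\ge2$, the same translation expresses solvability modulo $n$. The equation $(2x-1)(3y-1)=0$ has no integer solution, but by the Chinese remainder theorem it has a solution modulo every $n\geq 2$. Its translation is thus a single problem that is unifiable modulo $\mathcal E_{m,n}$ for all $m,n\ge2$, but not modulo $\mathcal E_1$. So omitting the periods can lose solvability even for a problem that is solvable whichever periods are chosen.

## 8 Extension and Limitations

The theory is partial in that it combines successive exponents only for powers of the fixed base. Our results do not depend on this feature.

**Theorem 8.1.** *Theorems 4.3, 5.7, 6.2 and 7.2 remain true when the axiom $exp(exp(X,Y),Z)=exp(X,Y\circledast Z)$ is added.*

*Proof.* In Definition 2.1, replace the words by pairs $(b,y)\in B\times G$. Identify $b$ with $(b,1)$, and put $(b,y)\cdot z=(b,yz)$. Lemma 2.2 holds with $\rho(b,y)=\rho(b)\cdot\pi y$ and $\psi(b,y)=exp(\psi b,\varphi y)$, by the new axiom. In Lemma 2.3, use the pairs in $B_k\times N_k$ as the words of $M_k$. The resulting model satisfies the new axiom, and the proofs of Lemmas 3.3 and 5.2 are unchanged.

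A linear system now splits into $1+|D_k|$ systems over $R[H_k]$. In each of them, every unknown is restricted to some $R[H_\ell]$ or to $0$. Each is treated like the group part in Lemmas 4.2 and 5.3.

The lower bounds take place in the group ring, except for (4). There we only need that $a\cdot y_j$ is a basis element built from $a$ and $y_j$, which is still true. ∎

The algorithm decides unifiability, but it does not compute complete sets of unifiers. For $m=0$ and $n\ge2$, we have shown that the problem is decidable and PSPACE-hard, and its exact complexity remains open. The theories also have no addition of exponents. For richer theories with addition, Dougherty and Guttman [6] decide security goals for a restricted class of protocols, and Giampietro, Sasse and Basin [8] give a semi-decision procedure.

Table 1 places the results among earlier ones. Further subtheories of distributive exponentiation are studied in [7]. Baader and Nutt [3] study the addition of a fixed finite monoid of homomorphisms to a commutative theory. In our setting, by contrast, the homomorphisms $exp(\cdot,Y)$ are unknowns, and they may be built from the bases on which they act. General background on equational unification can be found in [9].

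| Ref. | Equational theory | Unification problem |
|---|---|---|
| [14] | One-sided distributivity alone | Polynomial time |
| [11] | The axioms for $g$ and distributivity, with both products free | Decidable |
| [12] | Abelian group of bases, distributivity, no product of exponents | Decidable |
| [12, 13] | The same with a monoid or group of exponents and $(x^y)^z=x^{yz}$ | Undecidable |
| [11] | $\mathcal E_1=\mathcal E_{0,0}$ | Undecidable |
| Here | $\mathcal E_{m,0}$ with $m\ge2$ | Undecidable |
| Here | $\mathcal E_{0,n}$ with $n\ge2$ | Decidable and PSPACE-hard |
| Here | $\mathcal E_{m,n}$ with $m,n\ge2$ not coprime | PSPACE-complete, also for sorted problems |
| Here | $\mathcal E_{m,n}$ with $m,n\ge2$ coprime | PSPACE-complete; $\Sigma_2^p$-complete for sorted problems |

*Table 1. Unification with distributive exponentiation.*
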